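# On the uncapacitated plant location problem: all facets for four plants and the number of destinations in a facet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set-packing form of the uncapacitated plant location problem. For 4 plants and any number of destinations we determine all facets; the non-trivial ones fall into ten types. For every number $p\ge3$ of plants we also determine the largest number of destinations that a facet can involve. It is $\binom{p+1}{\lfloor (p+1)/2\rfloor}-p$ for $p\ne5$, and 13 for $p=5$.

## 1. Introduction.

In the uncapacitated plant location problem one opens some of $p$ plants and assigns each of $d$ destinations to an open plant, at least total cost. The problem is NP-hard, and the facets of its integer polytope are of interest as cutting planes.

Early families of facets are due to Guignard [10] and to Cornuéjols and Thizy [5]. Cho, Johnson, Padberg and Rao [2, Theorem 6.1] found all facets for $p=3$: every non-trivial one is an odd-cycle inequality on three destinations. For general $p$, their Theorems 4.2 and 5.1 imply that a facet involves at most $2^p-p-2$ destinations. Cho, Padberg and Rao [3] settled the case $d=3$ and characterized the facets with 0-1 coefficients. Later work has added further families [1, 8], a separation algorithm [7], and a new proof for $p=3$ in the equality model [12]. We know of no published complete description for four plants and arbitrary $d$, and of no better published bound on the number of destinations.

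We extend the three-plant theorem in both respects. We give the complete list of facets for four plants, and we find the exact bound on the number of destinations for every $p\ge 3$.

Section 2 fixes the notation. Section 3 attaches a polynomial to an inequality. This device adapts Hammer's pseudo-Boolean formulation [11] and the canonical representation of Cornuéjols, Nemhauser and Wolsey [4]. Section 4 uses it to obtain necessary conditions and sufficient conditions for non-trivial facets.

In section 5, theorem 5.1 lists the ten types of non-trivial facets for $p=4$. In section 6, theorem 6.1 shows that the largest number of destinations in a facet is $3,6,13,29,63,\dots$ for $p=3,4,5,6,7,\dots$, and is of order $2^p/\sqrt p$. For fixed $p$, the number of facets is a polynomial in $d$ of exactly this degree.

## 2. Problem formulation and notation.

Let $P=\{1,\dots,p\}$ and $D=\{1,\dots,d\}$, with $p\ge3$ and $d\ge1$. As in [2], $y_i=1$ means that plant $i$ is **closed**, and $x_{ij}=1$ means that plant $i$ serves destination $j$. The polytope $L_I^{pd}$ is the convex hull of the 0-1 solutions of

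$$\sum_{i\in P}x_{ij}\le1\qquad(j\in D),\tag{2.1}$$
$$x_{ij}+y_i\le1\qquad(i\in P,\ j\in D).\tag{2.2}$$

It is full-dimensional. The inequalities (2.1), (2.2), $x_{ij}\ge0$ and $y_i\ge0$ are its *trivial* facets. Every other facet has the form

$$\pi x+\mu y\le\pi_0\tag{2.3}$$

with $\pi\ge0$ and $\mu\ge0$ [2, section 4].

We use the following notation.

1) The *column* of destination $j$ is $\pi^j=(\pi_{1j},\dots,\pi_{pj})$, and $I_j=\{i:\pi_{ij}>0\}$. The inequality *involves* $j$ if $\pi^j\neq0$.

2) For $T\subseteq P$ we put $x_j(T)=\sum_{i\in T}x_{ij}$ and $\mu(T)=\sum_{i\in T}\mu_i$, and likewise for other vectors. We put $y_T=\prod_{i\in T}y_i$.

3) We write $A+i$ and $A-i$ for adding and deleting an element, and $124$ for the set $\{1,2,4\}$.

4) A 0-1 vector $y$ is identified with its set $A$ of closed plants. Thus $g(A)$ is the value of a polynomial $g(y)$ at that vector.

5) A *tight point* is a 0-1 point of $L_I^{pd}$ that satisfies (2.3) with equality.

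**Remark 2.1.** The tight points of a facet span a unique hyperplane. Hence no trivial inequality holds with equality at all tight points of a non-trivial facet.

## 3. Valid inequalities.

Consider any inequality (2.3) with $\pi\ge0$. Let $a_1>\dots>a_r$ be the distinct positive entries of $\pi^j$, and let $a_{r+1}=0$. The sets $T=\{i:\pi_{ij}\ge a_t\}$, $1\le t\le r$, are the *level sets* of $j$. They form a chain, and we give them the weights $w_{jT}=a_t-a_{t+1}>0$. Then $\pi x=\sum_{j,T}w_{jT}\,x_j(T)$. The *slack polynomial* of the inequality is

$$g=c-\mu y+\sum_{j,T}w_{jT}\,y_T,\qquad\text{where } c=\pi_0-\sum_{j,T}w_{jT}.$$

A *zero* is a set $A\subseteq P$ with $g(A)=0$. We denote the family of zeros by $Z$.

**Theorem 3.1.** *The inequality is valid if and only if $g(A)\ge0$ for all $A\subseteq P$. In that case the closed sets of the tight points are exactly the zeros, and every tight point satisfies*

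$$x_j(T)=1-y_T\quad\text{for every level set $T$ of every $j$.}\tag{3.1}$$

**Proof:** We have

$$\pi_0-\pi x-\mu y=g(y)+\sum_{j,T}w_{jT}\,\bigl(1-y_T-x_j(T)\bigr).$$

At a feasible 0-1 point every term of the last sum is non-negative. For any given $y$, all these terms vanish if each $j$ is assigned to an open plant with largest coefficient $\pi_{ij}$. If all plants of $I_j$ are closed, $j$ may also be left unassigned. ∎

From now on we shall mostly deal with polynomials of the form

$$g=c-\mu y+\sum_{T\in H}w_Ty_T,\qquad w_T>0\text{ and }|T|\ge2\text{ for }T\in H.\tag{3.2}$$

We put $w_T=0$ for the other sets with $|T|\ge2$. For $i\notin A$, the difference

$$\Delta_i(A)=g(A+i)-g(A)=-\mu_i+\sum_{T\in H:\ i\in T\subseteq A+i}w_T$$

is non-decreasing in $A$.

Let $\rho(A)$ be the vector of the values at $A$ of the monomials $1$, $y_i$ $(i\in P)$ and $y_T$ $(T\in H)$. We call $g$ *rigid* if every linear combination of these monomials that vanishes on $Z$ is a multiple of $g$. For $g\neq0$ this is equivalent to

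$$\operatorname{rank}\{\rho(A):A\in Z\}=|H|+p.\tag{3.3}$$

The next proof uses the monotonicity argument familiar from Cherenin's theorem on submodular functions (see [9]).

**Theorem 3.2.** *Let $g$ be of the form (3.2) and non-negative on all sets, and let $A\subseteq C$ be zeros. Then every set between $A$ and $C$ is a zero, and every $T\in H$ with $T\subseteq C$ has at most one element outside $A$. Moreover,*

$$\rho(C)-\rho(A)=\sum_{i\in C\setminus A}\bigl(\rho(A+i)-\rho(A)\bigr)=\sum_{i\in C\setminus A}\bigl(\rho(C)-\rho(C-i)\bigr).\tag{3.4}$$

**Proof:** For $i\in C\setminus A$ we have $0\le\Delta_i(A)\le\Delta_i(C-i)\le0$. So $\Delta_i$ vanishes on all sets between $A$ and $C-i$, which gives the first statement. The equality $\Delta_i(A)=\Delta_i(C-i)$ shows that $i\in T\subseteq C$ implies $T\subseteq A+i$, which gives the second. Consequently each monomial is constant or equal to a single variable on the sets between $A$ and $C$, and (3.4) follows. ∎

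## 4. Non-trivial facets.

The following theorem extends conditions of [2, Theorem 5.1] from the sets $I_j$ to all level sets.

**Theorem 4.1.** *Let (2.3) be a non-trivial facet with slack polynomial $g$. Then the following hold.*

1) *Every level set is contained in a zero.*
2) *If $T$ is a level set and $i\in T$, then some zero misses both $i$ and another element of $T$.*
3) *No set is a level set of two destinations. The polynomial $g$ has the form (3.2), with $H$ the family of all level sets, and it is rigid.*
4) *If $\mu_i=0$, then $i$ lies in no member of $H$. If $\mu_i>0$, then $i$ lies in at least two. In particular $H\neq\emptyset$.*
5) *Neither $\emptyset$ nor $P$ is a zero.*

**Proof:** Let $T$ be a level set of $j$.

1) Otherwise (3.1) gives $x_j(T)=1$ at all tight points. Then (2.1) holds there with equality, contrary to remark 2.1.

2) Otherwise $i$ is the only open plant of $T$ at every tight point with $y_i=0$. By (3.1), $x_{ij}+y_i=1$ at all tight points, again contrary to remark 2.1.

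3) By 2), level sets have at least two elements. Suppose that $c_0+\sum c_iy_i+\sum c_{jT}y_T$ vanishes on $Z$. By (3.1), the function $c_0+\sum c_iy_i+\sum c_{jT}(1-x_j(T))$ vanishes at all tight points. It is therefore a multiple of

$$\pi_0-\pi x-\mu y=c-\mu y+\sum w_{jT}(1-x_j(T)).$$

The functions $1$, $y_i$ and $1-x_j(T)$ are linearly independent, since the level sets of a destination form a chain. Hence $(c_0,c_i,c_{jT})$ is a multiple of $(c,-\mu_i,w_{jT})$.

If $T$ were a level set of two destinations $j$ and $j'$, the choice $c_{jT}=1$, $c_{j'T}=-1$, with all other coefficients zero, would contradict this. So the level sets are distinct, and $g$ is rigid.

4) If $i\in T\in H$, take a zero $A\supseteq T$. Then $\Delta_i(A-i)\le0$ gives $\mu_i\ge w_T>0$.

Now let $\mu_i>0$. By remark 2.1, applied to (2.2), some zero $A$ misses $i$. Since $\Delta_i(A)\ge0$, there is $T\in H$ with $i\in T\subseteq A+i$. Repeating this with the zero that 2) provides for $i$ and $T$ gives a second member of $H$ containing $i$.

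5) If $\emptyset\in Z$, then 1) and theorem 3.2 give $|T|\le1$ for $T\in H$. If $P\in Z$, then theorem 3.2 contradicts 2). ∎

Call two plants *linked at $j$* if there is a zero at which both are open and both have the largest entry of $\pi^j$ among the open plants.

**Theorem 4.2.** *Let $\pi\ge0$. Suppose that the level sets are all distinct and have at least two elements, and that $g$ is non-negative on all sets and rigid. Suppose also that, for every $j\in D$,*

(i) *the plants sharing any one positive value in $\pi^j$ are connected by links at $j$;*

(ii) *for each $i\notin I_j$, some zero contains $I_j$ and misses $i$.*

*Then (2.3) is a facet of $L_I^{pd}$.*

**Proof:** The inequality is valid by theorem 3.1. Let $\pi'x+\mu'y=\pi_0'$ hold at all tight points.

By (ii), for $i\notin I_j$ there are two tight points differing only in $x_{ij}$, so $\pi'_{ij}=0$. If $i$ and $i'$ are linked at $j$, moving $j$ from $i$ to $i'$ gives $\pi'_{ij}=\pi'_{i'j}$. By (i) we can therefore write $\pi'x=\sum w'_{jT}x_j(T)$, summing over the level sets of $\pi$.

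By theorem 3.1, the polynomial $\pi'_0-\mu'y-\sum w'_{jT}(1-y_T)$ vanishes on $Z$, so it equals $\lambda g$ for some $\lambda$. Comparing coefficients gives $(\pi',\mu',\pi'_0)=\lambda(\pi,\mu,\pi_0)$. ∎

## 5. Facets for the case of 4 plants and several destinations.

In the table below, vectors indexed by the four plants are written as strings of digits. For example, the column 2201 at destination $j$ contributes $2x_{1j}+2x_{2j}+x_{4j}$. We write $(d)_m=d(d-1)\cdots(d-m+1)$.

| Type | Non-zero columns | $\mu$ | $\pi_0$ | Number |
|---|---|---|---|---|
| 1 | 1100, 1010, 0110 | 1110 | 4 | $4(d)_3$ |
| 2 | 1100, 1010, 1001, 0110, 0101, 0011 | 1111 | 7 | $(d)_6$ |
| 3 | 1001, 0101, 0011, 1110 | 1112 | 6 | $4(d)_4$ |
| 4 | 1110, 1101, 1011, 0111 | 1111 | 6 | $(d)_4$ |
| 5 | 1100, 1010, 1001, 0110, 0101, 0011 | 2222 | 9 | $(d)_6$ |
| 6 | 1100, 1011, 0111 | 1111 | 5 | $6(d)_3$ |
| 7 | 1100, 1101, 1010, 1011, 0110, 0111 | 2221 | 9 | $4(d)_6$ |
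| 8 | 2201, 1010, 1011, 0110, 0111 | 2221 | 9 | $12(d)_5$ |
| 9 | 2201, 2021, 0110, 0111 | 2221 | 9 | $12(d)_4$ |
| 10 | 2201, 2021, 0221 | 2221 | 9 | $4(d)_3$ |

**Theorem 5.1.** *Let $p=4$ and $d\ge1$. An inequality is a non-trivial facet of $L_I^{4d}$ if and only if, up to a positive factor and a renumbering of the plants, it is obtained from a row of the table by placing the listed columns at distinct destinations and zero columns at all others. The number of non-trivial facets is*

$$14(d)_3+17(d)_4+12(d)_5+6(d)_6 .$$

**Proof:** Let $\sigma_t=\sum_{|T|=t}y_T$. Types 1 to 6 have the slack polynomials $g_1,\dots,g_6$ below, and types 7 to 10 all have $g_7$. Direct evaluation shows that these are non-negative and have the zeros listed.

| Polynomial | Zeros |
|---|---|
| $g_1=1-y_1-y_2-y_3+y_{12}+y_{13}+y_{23}$ | sets with one or two elements in 123 |
| $g_2=1-\sigma_1+\sigma_2$ | singletons, pairs |
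| $g_3=2-\sigma_1-y_4+y_{14}+y_{24}+y_{34}+y_{123}$ | $\{4\}$, pairs, triples |
| $g_4=2-\sigma_1+\sigma_3$ | pairs, triples |
| $g_5=3-2\sigma_1+\sigma_2$ | pairs, triples |
| $g_6=2-\sigma_1+y_{12}+y_{134}+y_{234}$ | pairs other than 12, triples |
| $g_7=3-2\sigma_1+y_4+(y_{12}+y_{13}+y_{23})(1+y_4)$ | pairs, triples |

(⇐) We first check rigidity. Let $h$ be a combination of the permitted monomials that vanishes on $Z$. After subtracting a multiple of $g$, we may assume $h(\emptyset)=0$. Let $c_i$ be the linear coefficients of $h$.

A zero $A$ containing no member of $H$ gives $\sum_{i\in A}c_i=0$. So does a triple $A\in Z\setminus H$ whose three pairs are zeros, because the coefficient of $y_{ik}$ is then $-c_i-c_k$. These equations force all $c_i$ to vanish if we use the following sets:

- for $g_1$, the sets 1, 2, 3, 14;
- for $g_2$, the singletons;
- for $g_3$, the sets 4, 12, 13, 23;
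- for $g_4$ and $g_6$, the sets 13, 14, 34, 23;
- for $g_5$, the triples;
- for $g_7$, the sets 14, 24, 34, 123.

Evaluating $h$ at the members of $H$ in order of size now gives $h=0$. For the member 12 in $g_6$, which is not a zero, we evaluate at 123 instead.

The complement of each pair in $H$ is a zero. In each triple of $H$, at least two of the three pairs have a zero as complement. This gives condition (i) of theorem 4.2. Each non-empty $I_j$ is a zero, except for 12 in $g_6$, where we use 123 and 124. Also, each plant is open at some zero. This gives (ii), so all ten types are facets.

(⇒) Let $g$ be the slack polynomial of a non-trivial facet. References 1) to 5) are to theorem 4.1. By 5) we may assume $g(\emptyset)=1$, and then $0\le\mu_i\le1$ for all $i$. We show that, after renumbering, $g$ is a multiple of one of $g_1,\dots,g_7$.

*Case 1. The set $R=\{i:\mu_i=1\}$ is not empty.*

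Let $i\in R$, so that $\{i\}$ is a zero. By 1) and theorem 3.2, each member of $H$ containing $i$ is a pair $ik$ and is a zero. Hence $w_{ik}=\mu_k$. If $ik\notin H$, then $g(ik)=-\mu_k\ge0$, so $w_{ik}=\mu_k$ holds in that case too. With $Q=\{k:0<\mu_k<1\}$ and $n=\sum_{i\in R}y_i$, it follows from 4) that on 0-1 vectors

$$g=\tfrac12(n-1)(n-2)+\sum_{k\in Q}\mu_k(n-1)y_k+\sum_{T\in H,\ T\subseteq Q}w_Ty_T.\tag{5.1}$$

If $Q=\emptyset$, then $|R|\ge3$ by 4), and $g$ is $g_1$ or $g_2$.

Let $Q\ne\emptyset$. At a zero with $n\ge1$ every term of (5.1) is non-negative and so vanishes. It still vanishes if we change the coefficients $\mu_k$ and $w_T$ in (5.1). By rigidity, these coefficients are therefore the unique solution of the equations $g(A)=0$ for the zeros $A\subseteq Q$.

Such zeros have at least two elements, so there are at most 0, 1, 4 of them for $|Q|=1,2,3$. Hence $|Q|=3$, and at most one member of $H$ lies in $Q$. By 4), there is one, and it is $Q$ itself. All four equations must then hold. They give $\mu_k=w_Q=\frac12$, so $2g=g_3$.

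*Case 2. All $\mu_i<1$.*

Now all zeros are pairs or triples. If $\mu_4=0$, say, then $g$ does not depend on $y_4$. By 2), some zero misses two of the plants 1, 2, 3, and deleting 4 from it leaves a zero with at most one element. This is impossible, so all $\mu_i>0$.

By 1), $H$ consists of pairs and triples, and its triples are zeros. By 2), the complement of each pair in $H$ is a zero.

Call a set *neutral* if it lies in $Z\setminus H$, and *loose* if it lies in $H\setminus Z$. Loose sets are pairs. The complement of a loose pair is a zero, and it is neutral, since otherwise the loose pair would be a zero. So the number $\ell$ of loose pairs is at most 3. By (3.3) we have $|Z|\ge|H|+4$, that is,

$$\text{there are at least }4+\ell\text{ neutral sets.}\tag{5.2}$$

A pair $e$ that is not loose has $w_e=\max\{0,\mu(e)-1\}$. We claim:

$$\text{if }kl\text{ is neutral and neither }ik\text{ nor }il\text{ is loose, then }ikl\in H.\tag{5.3}$$

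Indeed $\mu_k+\mu_l=1$, so $w_{ik}+w_{il}$ is one of $0$, $\mu_i-\mu_k$, $\mu_i-\mu_l$, $2\mu_i-1$. Each of these is less than $\mu_i$. Since $g(ikl)=w_{ik}+w_{il}-\mu_i+w_{ikl}\ge0$, we get $w_{ikl}>0$.

*Suppose $\ell=0$.* If all triples lie in $H$, then $g_4$ uses only permitted monomials and vanishes on $Z$. By rigidity $g$ is a multiple of $g_4$.

Otherwise let $123\notin H$. By (5.3), the neutral pairs are among 14, 24, 34. If there are 0, 1, 2, 3 of them, then (5.3) leaves at most 4, 2, 1, 1 neutral triples. By (5.2) only two possibilities remain.

(a) No pair is neutral and all triples are neutral. Then $H$ contains a pair. This pair and its complement both lie in $H\cap Z$, so $\mu(P)>2$. Of any two complementary pairs, one therefore has $\mu(e)>1$ and lies in $H$. The other is then a zero, and so lies in $H$ as well. Thus $H$ contains all pairs, and by rigidity $g$ is a multiple of $g_5$.

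(b) The sets 14, 24, 34, 123 are neutral. Then $\mu_1=\mu_2=\mu_3=t$, and $g(123)=0$ reads $1-3t+3\max\{0,2t-1\}=0$. So $t=\frac13$ or $t=\frac23$. If $t=\frac13$, no pair inside 123 is a zero, which contradicts 2) for plant 4. If $t=\frac23$, then $H$ contains 12, 13, 23, and by (5.3) also 124, 134, 234. By rigidity $g$ is a multiple of $g_7$.

*Suppose $\ell=1$,* with 12 loose. Then 34 is neutral, and $134,234\in H$ by (5.3). Since $12\notin Z$, the polynomial $g_6$ vanishes on $Z$. So $g$ is a multiple of $g_6$.

*Suppose $\ell=2$.* Loose pairs are not complementary, so let them be 12 and 13. Then 34 and 24 are neutral, and $234\in H$ by (5.3). By (5.2), at least four of the sets 23, 123, 14, 124, 134 are neutral. By 4), one of the last three lies in $H$. Hence the other two are neutral, and so are 23 and 123. This gives $\mu_2=\mu_3=\mu_4=\frac12$ and $w_{12}+w_{13}=\mu_1$.

A neutral triple $1k4$, with $k\in\{2,3\}$, gives $w_{1k}+w_{14}=\mu_1$. There is at least one such triple, and $w_{1k}<\mu_1$, so $14\in H$. Then both 124 and 134 are neutral, and $w_{14}=\mu_1-\frac12$. Thus $w_{12}=w_{13}=\frac12$ and $\mu_1=1$, a contradiction.

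*Suppose $\ell=3$.* By (5.2), the other seven pairs and triples are all neutral. So $H$ consists of three pairs. These cannot cover each of four plants twice, which contradicts 4).

Finally, by 3) the facet is recovered from $g$ by distributing the members of $H$ among the destinations so that each destination receives a chain. For $g_1,\dots,g_6$ no member of $H$ contains another, and we obtain types 1 to 6. For $g_7$ the only inclusions are $12\subset124$, $13\subset134$ and $23\subset234$. Using 0, 1, 2 or 3 of them gives types 7 to 10. Counting the renumberings and placements gives the last column of the table. ∎

**Remark 5.1.** The contribution of theorem 5.1 is the completeness of the list, and many of its rows are known. Types 1, 6 and 10 belong to the three-destination case of [3], and type 4 is Guignard's inequality [10]. Type 2 falls under the characterization of 0-1 facets in [3]. The polynomials $g_1$, $g_2$ and $g_5$ correspond to Padberg's clique inequalities for the Boolean quadric polytope [13].

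**Remark 5.2.** Separation over $L_I^{4d}$ takes $O(d)$ arithmetic operations. For each of the finitely many possible columns, keep the six destinations at which it has the largest value. No type has more than six columns, so some most violated inequality of each type uses only destinations that were kept.

## 6. The number of destinations in a facet for the case of $p$ plants.

Let $\delta(p)$ be the largest number of destinations involved in a facet of $L_I^{pd}$, taken over all $d$. Put

$$N(p)=\binom{p+1}{\lfloor (p+1)/2\rfloor},$$

which is the sum of the two largest binomial coefficients of order $p$. We use the theorem of Erdős [6] that a family of subsets of a $p$-set containing no chain of three sets has at most $N(p)$ members.

**Theorem 6.1.** *For $p\ge3$ and $p\ne5$ we have $\delta(p)=N(p)-p$. Furthermore, $\delta(5)=13$.*

**Proof:** A trivial facet involves at most one destination. By theorem 4.1, a non-trivial facet involves at most $|H|$.

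*Step 1. The general upper bound.*

Let $Z_0$ consist of the zeros $C$ for which there is no zero $A\subset C$ with $|C\setminus A|\ge2$. If $C\in Z\setminus Z_0$, then theorem 3.2 expresses $\rho(C)$ through the vectors of smaller zeros. So the vectors of $Z_0$ span those of $Z$. The family $Z_0$ contains no chain of three sets, and (3.3) gives

$$|H|+p\le|Z_0|\le N(p).\tag{6.1}$$

*Step 2. Polynomials that vanish on two levels.*

Let $1\le k\le p-2$. Let $g$ be a rigid polynomial of the form (3.2), with $H\ne\emptyset$ and degree at most $k+1$, that vanishes on all sets of size $k$ or $k+1$. We claim that $g$ yields a facet involving $|H|$ destinations.

Each $\Delta_i$ vanishes on the $k$-sets. So it is non-positive on smaller sets and non-negative on larger ones, and hence $g\ge0$. Give each $T\in H$ its own destination, with coefficient $w_T$ on $T$ and 0 elsewhere, and let $\pi_0=c+\sum w_T$.

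Two plants of $T$ are linked by any $k$-set that misses both. Any one or two plants outside $T$ are missed by a zero containing $T$: take $T$ itself if $|T|\ge k$, and a suitable $k$-set otherwise. The same holds with $T=\emptyset$ for an unused destination. So theorem 4.2 proves the claim.

With $k=1$, the polynomials $g_1$ (on three plants) and $g_2$ now give $\delta(3)=3$ and $\delta(4)=6$.

*Step 3. The lower bound for $p\ge6$.*

Let $k=\lfloor p/2\rfloor$, and let $K$ be a family of sets with sizes between 2 and $k-1$. Start from

$$q=c-\sum_i(m+\varepsilon_i)y_i+\sum_{T\in K}v_Ty_T .$$

There is exactly one way to add terms $w_Ay_A$ with $|A|=k$, and $w_By_B$ with $|B|=k+1$, so that the result $g$ vanishes on all sets of these two sizes. Namely, $w_A=-q(A)$ and $w_B=-q(B)+\sum_{i\in B}q(B-i)$. Thus

$$w_A=\varphi(A)-\alpha,\qquad \varphi(A)=\varepsilon(A)-\sum_{T\in K,\ T\subseteq A}v_T,$$
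$$w_B=\beta-\psi(B),\qquad \psi(B)=(k-1)\,\varepsilon(B)-\sum_{T\in K,\ T\subseteq B}(k-|T|)\,v_T,$$

where $\alpha=c-km$ and $\beta=kc-(k^2-1)m$. The map $(c,m)\mapsto(\alpha,\beta)$ has determinant 1. Given $\varepsilon$ and $v>0$, we may therefore choose $\alpha=\min\varphi$ and $\beta=\max\psi$.

Let $\mathcal A$ and $\mathcal B$ be the families of sets at which this minimum and this maximum are attained. Then $g$ has the form (3.2), and

$$|H|=N(p)+|K|-|\mathcal A|-|\mathcal B|.$$

We shall choose the data so that the following two conditions hold.

(A) $|\mathcal A|+|\mathcal B|=p+|K|$.

(B) If real data $(\varepsilon',v')$, on the same family $K$, make $\varphi$ constant on $\mathcal A$ and $\psi$ constant on $\mathcal B$, then $(\varepsilon',v')=\lambda(\varepsilon,v)$ for some $\lambda$, after a constant is added to all $\varepsilon'_i$.

Condition (B) makes $g$ rigid. Indeed, a combination of the permitted monomials that vanishes on $Z$ is given by the same formulas, with data $c',m',\varepsilon',v'$. Its coefficients on $\mathcal A\cup\mathcal B$ are zero, so (B) applies, and the added constant can be absorbed in $m'$. Then $\alpha'=\lambda\alpha$ and $\beta'=\lambda\beta$, so the combination is $\lambda g$. By (A) and step 2 we then obtain a facet involving $N(p)-p$ destinations.

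In cases (a) and (b) below, split $P$ into a set $V$ with $|V|=k-1$ and its complement $U$. Fix $X\subset U$ with $|X|=k-1$. Put $\varepsilon=0$ on $V$ and $\varepsilon=1$ on $U$.

(a) *$p=2k\ge6$.* Take $K=\{X\}$ and $v_X=k-2$. A $k$-set $A$ that does not contain $X$ has $\varphi(A)=|A\cap U|\ge1$, while $\varphi(X+i)=1+\varepsilon_i$. So

$$\mathcal A=\{V+u:u\in U\}\cup\{X+i:i\in V\},\tag{6.2}$$

which has $p$ members. Also $\psi(U)=k(k-1)+1$, and all other $(k+1)$-sets have $\psi\le k(k-1)$. So $\mathcal B=\{U\}$, and (A) holds.

For (B), the sets (6.2) make $\varepsilon'$ constant on $U$ and on $V$. After a shift, let its values there be $\lambda$ and 0. Comparing $V+u$ with $X+i$ gives $v'_X=(k-2)\lambda$.

(b) *$p=2k+1\ge9$.* Take $K=\{X-u:u\in X\}$, with all weights equal to $\nu=(k-2)/(k-1)<1$. There are three kinds of $k$-sets $A$:

- If $A$ contains no member of $K$, then $\varphi(A)=|A\cap U|\ge1$.
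- If $A$ contains exactly one, then $\varphi(A)\ge k-2-\nu>1$.
- If $A$ contains more than one, then $A=X+i$ and $\varphi(A)=1+\varepsilon_i$.

So $\mathcal A$ is again (6.2). For $u\in X$ we have $\psi(U-u)=k^2-1-2\nu>k(k-1)$. For $u\in U\setminus X$ the value $\psi(U-u)$ is smaller than this, and all other $(k+1)$-sets have $\psi\le k(k-1)$. So $\mathcal B=\{U-u:u\in X\}$, and (A) holds.

For (B), the vector $\varepsilon'$ is treated as in (a). The sets in $\mathcal B$ then make $v'$ constant, and comparing $V+u$ with $X+i$ shows that its value is $\lambda\nu$.

(c) *$p=7$.* Take $\varepsilon=(0,0,1,1,1,1,2)$ and $K=\{12,57,67\}$, with $v_{12}=1$ and $v_{57}=v_{67}=2$. Then $\min\varphi=0$ and $\max\psi=8$, and

$$\mathcal A=\{123,124,125,126,567\},\qquad\mathcal B=\{1347,2347,3456,3457,3467\}.$$

So (A) holds. For (B), the first four sets of $\mathcal A$ give $\varepsilon'_3=\dots=\varepsilon'_6$, and the first two of $\mathcal B$ give $\varepsilon'_1=\varepsilon'_2$. After a shift, let these values be $\lambda$ and 0. The remaining sets of $\mathcal B$ give $\varepsilon'_7=v'_{57}=v'_{67}=2\lambda$. Finally 567 gives $v'_{12}=\lambda$.

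*Step 4. The lower bound for $p=5$.*

Consider

$$g=4-2(y_1+y_2+y_3)-3(y_4+y_5)+y_{12}+2y_{45}+y_{123}+(y_1+y_2+y_3+y_{13}+y_{23})(y_4+y_5).$$

Here $|H|=13$. The polynomial vanishes on all triples and on all pairs except 12, and it is positive on all other sets.

We check rigidity as in section 5, for $h$ with $h(\emptyset)=0$ and coefficients $c_i$, $c_T$. The zeros 13, 23, 145, 245, 345 give $c_1=c_2=c_3=0$ and $c_4=-c_5$. The zeros 124 and 125, with their pairs other than 12, give $c_{12}=c_4=c_5$. So all these coefficients vanish. The other members of $H$ are zeros, and hence $h=0$.

Give each $T\in H$ its own destination. Two plants of $T$ are linked by the complementary triple. Any one or two plants outside $T$ are missed by a triple containing $T$, and likewise for an unused destination. Theorem 4.2 gives $\delta(5)\ge13$.

*Step 5. The upper bound for $p=5$.*

Suppose that a non-trivial facet has $|H|\ge14$, so that the rank in (3.3) is at least 19.

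Suppose first that $n\ge1$ singletons are zeros. A member of $Z_0$ with three or more elements contains none of these $n$ plants. There are at most 5, 1, 0 such members for $n=1$, $n=2$, $n\ge3$. Adding the $n$ singletons and the ten pairs gives $|Z_0|\le16$, contrary to (6.1). The same count applied to complements, using the second sum in (3.4), shows that no 4-set is a zero.

So $Z$ consists of pairs and triples, and by theorem 4.1 so does $H$. At most one of the twenty pairs and triples is not a zero. Let $M$ be the family of pairs and triples that are not in $H$. Then $|M|\le6$.

Normalize $g(\emptyset)=1$, and put $\gamma_i=g(\{i\})>0$ and $s_T=g(T)$. For pairs $e$ and triples $t$, inclusion-exclusion gives

$$w_e=1-\gamma(e)+s_e\ge0,\qquad w_t=\gamma(t)-1+s_t-\sum_{e\subset t}s_e\ge0 .$$

By rigidity, the equations $w_T=0$ $(T\in M)$ determine uniquely the five $\gamma_i$ and the one non-zero $s_T$, if there is one. If there is one, these must be exactly six linearly independent equations.

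(a) *All pairs and triples are zeros.* Let $\gamma_1\ge\dots\ge\gamma_5$. Pairs in $M$ have the largest $\gamma$-sum among pairs, and triples in $M$ have the smallest among triples.

Some member of $M$ contains exactly one of 4 and 5, since otherwise we could raise $\gamma_4$ and lower $\gamma_5$. If it is a pair, its sum is at most $\gamma_1+\gamma_4$. If it is a triple, its sum is at least $\gamma_2+\gamma_3+\gamma_5$. In both cases $\gamma_2=\gamma_3=\gamma_4$.

So $M$ is a union of orbits under the permutations of 2, 3, 4. At least three orbits are needed to determine $\gamma_1,\gamma_2,\gamma_5$. All orbits have size 3 except $\{15\}$ and $\{234\}$, so both of these lie in $M$. Now $15\in M$ gives $\gamma_5=\gamma_2$. Then $M$ contains the four pairs through 1 and the four triples inside 2345, a contradiction.

(b) *A triple, say 345, is not a zero.* The unknown $s_{345}$ occurs only in $w_{345}$. So $345\in M$ and $\gamma(345)<1$. All other triples have sum at least 1, so $\gamma_1$ and $\gamma_2$ both exceed $\gamma_3,\gamma_4,\gamma_5$.

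It follows that every member of $M$ other than 345 and 12 has the form $e+a$, with $a\in\{1,2\}$ and $e$ a pair inside 345. There are at least four such members. They are exactly the sets $e+a$ for which $\gamma_a$ and $\gamma(e)$ are both smallest possible. So $M$ contains $e+1$, $e+2$, $e'+1$, $e'+2$ for two different pairs $e,e'$. These four equations are dependent, a contradiction.

(c) *A pair, say 12, is not a zero.* Replace the unknown $s_{12}$ by $u=w_{12}$. Then $w_{12l}=\gamma_l-u$ for $l=3,4,5$. Let $\gamma_3\ge\gamma_4\ge\gamma_5$. For each $a\in\{1,2\}$, the unknown $\gamma_a$ must occur in some equation. So $M$ contains a set consisting of $a$ and one or two elements of 345.

If $\gamma_3=\gamma_4$, then for each $a$ the family $M$ contains both $a3$ and $a4$, or both $a35$ and $a45$. The equation $\gamma_3=\gamma_4$ then follows from two disjoint pairs of equations, contrary to independence.

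So $\gamma_3>\gamma_4$, and $M$ lies in the union of the three groups

$$\{13,23,145,245\},\qquad\{12,124,125\},\qquad\{345,34,35\}.$$

We have $w_{13}+w_{145}=w_{23}+w_{245}$ identically. Three members of the first group would force the fourth, and the four equations are dependent. So the first group contributes at most two members.

Since all $\gamma_i>0$, the set 12 cannot lie in $M$ together with 124 or 125, and 345 cannot lie in $M$ together with 34 or 35. As $|M|=6$, the family $M$ must contain 124, 125, 34 and 35. But $w_{124}+w_{34}=w_{125}+w_{35}$ identically, contrary to independence.

Hence $|H|\le13$ for $p=5$. ∎

**Remark 6.1.** For fixed $p\ge3$, the number of facets of $L_I^{pd}$ is a polynomial in $d$ of degree exactly $\delta(p)$. To see this, note that deleting a zero column from a non-trivial facet lowers the dimension of the face by at most $p$, so it leaves a facet. Adding a zero column supplies $p$ further independent tight points, since every plant is open at some zero. The number of non-trivial facets is therefore $\sum_m n_m\binom dm$, where $n_m$ counts the non-trivial facets of $L_I^{pm}$ that involve all $m$ destinations. The number of trivial facets is linear in $d$.

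**Remark 6.2.** The usual model requires equality in (2.1), and its integer polytope $E^{pd}$ is a face of $L_I^{pd}$. So the ten types, the trivial inequalities and these equations describe $E^{4d}$ completely. Likewise, every facet of $E^{pd}$ can be written with at most $\delta(p)$ non-zero columns.

This bound is also exact for $d\ge\delta(p)$. In the inequalities of steps 2 and 4, any two plants with coefficient zero at $j$ are linked at $j$. In the proof of theorem 4.2 we can thus reach $\pi'_{ij}=0$ for $i\notin I_j$ by subtracting multiples of the equations (2.1). The rest of that proof needs only tight points of $E^{pd}$, because $P$ is not a zero. The face is proper because $g(\emptyset)>0$. So these inequalities define facets of $E^{pd}$, and every inequality defining the same facet has $\delta(p)$ non-constant columns.

## References.

[1] L. Cánovas, M. Landete and A. Marín, On the facets of the simple plant location packing polytope, *Discrete Applied Mathematics* 124 (2002), 27–53.

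[2] D.C. Cho, E.L. Johnson, M.W. Padberg and M.R. Rao, On the uncapacitated plant location problem I: valid inequalities and facets, INRIA Report 86 (1981); *Mathematics of Operations Research* 8 (1983), 579–589.

[3] D.C. Cho, M.W. Padberg and M.R. Rao, On the uncapacitated plant location problem II: facets and lifting theorems, *Mathematics of Operations Research* 8 (1983), 590–612.

[4] G. Cornuéjols, G.L. Nemhauser and L.A. Wolsey, A canonical representation of simple plant location problems and its applications, *SIAM Journal on Algebraic and Discrete Methods* 1 (1980), 261–272.

[5] G. Cornuéjols and J.-M. Thizy, Some facets of the simple plant location polytope, *Mathematical Programming* 23 (1982), 50–74.

[6] P. Erdős, On a lemma of Littlewood and Offord, *Bulletin of the American Mathematical Society* 51 (1945), 898–902.

[7] L. Galli and A.N. Letchford, A separation algorithm for the simple plant location problem, *Operations Research Letters* 49 (2021), 610–615.

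[8] L. Galli, A.N. Letchford and S.J. Miller, New valid inequalities and facets for the simple plant location problem, *European Journal of Operational Research* 269 (2018), 824–833.

[9] B. Goldengorin, Maximization of submodular functions: theory and enumeration algorithms, *European Journal of Operational Research* 198 (2009), 102–112.

[10] M. Guignard, Fractional vertices, cuts and facets of the simple plant location problem, *Mathematical Programming Study* 12 (1980), 150–162.

[11] P.L. Hammer, Plant location: a pseudo-Boolean approach, *Israel Journal of Technology* 6 (1968), 330–332.

[12] J. Lee, Volumes of the strong and weak relaxations of the uncapacitated facility-location polytope, arXiv:2609.25981 (2026).

[13] M. Padberg, The Boolean quadric polytope: some characteristics, facets and relatives, *Mathematical Programming* 45 (1989), 139–172.
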